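# Shared-Noise Mechanisms with Guaranteed Output Delivery from Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-noise protocols let $n$ mutually distrustful parties release a verifiable differentially private statistic with the error of a trusted curator, provided that nobody aborts. Without an honest majority, a corrupted party can read the result and then block its release. Removing that party and restarting guarantees an output, but shows the adversary up to $n$ noisy answers. Paying for them restores the $\sqrt n$ factor that shared noise was meant to remove.

We show that polylogarithmically many answers suffice. We assume subexponentially secure indistinguishability obfuscation and injective pseudorandom generators, and work with a common reference string and ideal secure evaluation with identifiable abort. In this setting, every efficient mechanism can be computed with guaranteed output delivery against any number of corruptions, while the adversary learns at most $(\log\kappa)^{O(1)}$ samples of it. Here $\kappa$ is the security parameter, and the bound does not depend on $n\le\mathrm{poly}(\kappa)$. Every efficient central mechanism therefore has a verifiable, abort-resilient implementation with computational privacy and a polylogarithmic loss in the privacy parameters.

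We also prove a lower bound for protocols that count the parties present in some round and remain accurate even if all parties collude. With $T$ rounds and constant privacy parameters, security against unbounded adversaries forces error $\Omega((n/\log(n+T))^{1/4})$, even with arbitrary correlated randomness. For this class of protocols, computational assumptions reduce the error from polynomial to polylogarithmic, but cannot make it constant.

## 1 Introduction

Verifiable differential privacy (DP) lets an outside auditor check that a noisy statistic was computed from the committed inputs with correctly sampled noise [2]. In multi-prover protocols such as [2, 3], each prover adds its own noise, so the error grows with the square root of the number of provers. Park and Fan [1] remove this factor by generating one auditable noise sample in shared form.

These guarantees concern executions that finish. The last prover to open its share already knows the answer and can refuse to speak. Biswas and Cormode explicitly leave early exits outside their security definition [2]. If an answer must be published, the usual remedy is to expel the culprit and start again. The remaining parties have lost the old noise, so the new run uses a new sample, and the adversary keeps both answers. With $n$ provers this can happen $n-1$ times, and composition costs a factor $\sqrt n$. The advantage of shared noise is then gone.

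The same obstacle arises in general secure computation. Complete fairness is impossible without an honest majority [7], and the general-purpose protocols that always deliver an output reveal a number of evaluations linear in the number of corruptions [8]. We show that this linear dependence is not inherent.

### 1.1 Our Contributions

- **Guaranteed Output with Few Samples:** We give a compiler, **Release**, for any polynomial-time randomized mechanism. Against any number of corruptions, the adversary learns at most $L$ samples, and one of them is published. Every sample includes all honest inputs. Under subexponential obfuscation and injective generators, $L=(\log\kappa)^{O(1)}$ (Theorem 1). The compiler uses a common reference string and ideal evaluation with identifiable abort, and input holders must remain reachable.
- **Abort-Resilient Verifiable DP:** In the same setting, any efficient $(\epsilon_0,\delta_0)$-DP mechanism can be released with computational privacy loss $O(\epsilon_0\sqrt{L\ln(2/\delta)})$, as long as that loss is at most one (Theorem 2). For counting, the error is polylogarithmic instead of order $\sqrt n$ (Corollary 1).
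- **Lower Bound:** Consider $T$-round protocols that count the parties present in some round and stay accurate when all parties collude. Security against time-$W$ adversaries forces error $\Omega(\min\{(n/\log(n+T))^{1/4},(\log W/\log(n+T))^{1/2}\})$ (Theorem 3). The bound allows ideal Beaver triples and ideal evaluation with abort. It thus separates computational from statistical security for a single count, in a model where secure evaluation is free.

### 1.2 Technical Overview

The construction makes the adversary's aborts carry information to the honest parties.

**The Foundation: Locked Outputs.** The public parameters describe a very long sequence of labels $v_0,\dots,v_N$. Anyone can compute the next label or check a proposed label, but finding $v_N$ is infeasible. Instead of publishing an answer, the parties publish it under a lock that opens only with $v_k$, and only if $v_k$ begins with a specified prefix. If the prefix is wrong, the lock hides the answer completely from efficient observers.

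**From Aborts to Labels: Deposit.** The parties start with the empty prefix. Whenever a lock is blocked, they retry with both one-bit extensions of its prefix. However many aborts occur, only the locks on the path to $v_k$ contain anything. There are two possible outcomes. Either a lock on that path is delivered, or the adversary blocks the entire path and thereby spells out $v_k$.

**From Labels to Delivery: Release.** The adversary cannot spell out $v_N$, so the parties obtain a lock at position $N$. They also know $v_0$. They now run **Deposit** at the midpoint, and obtain either an earlier lock or a later label. Binary search ends with a known label immediately before a delivered lock. One step along the sequence opens it. The number of revealed samples is at most the label length times the number of search steps.

**Why Some Loss Remains.** Our attack simulates withdrawals privately, to detect the moment at which an answer is about to survive them. It then withdraws a random batch of parties, forcing a new answer. A second simulation cancels the predictable part of the new noise, and averaging the answers recovers the honest bit. An entropy argument shows that the withdrawal pattern does not reveal which party is honest.

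### 1.3 Related Work

**Distributed and Verifiable DP.** Secure computation gives central accuracy under computational DP when aborts are tolerated [19, 20]. The protocols of [1, 2, 3, 5] verify the noise but do not guarantee delivery. Sabater et al. [4] sample shared noise with identifiable cheaters, which supports the restart strategy above. Sun, Imola and He [6] study the bias caused by selective dropout in the local model.

**Fairness without an Honest Majority.** The closest earlier work is that of Ishai, Katz, Kushilevitz, Lindell and Petrank [8], from which we take the measure of counting revealed evaluations. Their count is linear in the number of corruptions. Their protocol is also fully secure under an honest majority, which we do not claim for ours. Partial fairness [9] restricts the number of parties and the size of the domain or range. The restart reductions of [10] begin with a fair protocol. In resource fairness [11], honest parties may need about as much time as the adversary. Choudhuri et al. [12] obtain fairness from witness encryption and a trusted board that issues unforgeable proofs of publication. We use a fixed polynomial running time and no such board.

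**Tools.** Our sequence is the sink-of-verifiable-line construction of Bitansky, Paneth and Rosen [13]. The locks are witness encryptions [14, 15]. Binary search over a long computation is familiar from refereed delegation [16]. The lower bound uses the backup outputs of Cleve's attack [7], and privacy arguments appear in coin-flipping attacks in [21]. Lemma 3 is a chain rule of the kind studied by Jayram [22].

**Gap and Our Contribution.** To our knowledge, no earlier protocol for general mechanisms guarantees delivery against all but one party while revealing a sublinear number of evaluations. The new ingredient is **Deposit**, which forces an adversary to choose between allowing progress and disclosing a label.

## 2 Preliminaries

**Notation.** The parties are $P_1,\dots,P_n$, with $n\le\mathrm{poly}(\kappa)$, and $P_i$ holds $x_i$. A prover with no data holds the empty input. For $R\subseteq[n]$, write $X_R=(x_i)_{i\in R}$, and for bits write $Q(X_R)=\sum_{i\in R}x_i$. We write $u\preceq v$ if $u$ is a prefix of $v$. Efficient adversaries are polynomial-size circuits.

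### 2.1 Verifiable lines and locks

**Definition 1 (Verifiable line).** An efficient sampler outputs public parameters $pp$ and a trapdoor. These determine labels $v_0,\dots,v_N\in\{0,1\}^\ell$, where $N=2^d-1$ and $1\le d,\ell\le\mathrm{poly}(\kappa)$. The parameters contain $v_0$ and circuits satisfying
$$\mathsf{Succ}(k,v_k)=v_{k+1}\quad(k<N),\qquad \mathsf{Ver}(k,v)=1\iff v=v_k .$$
The trapdoor gives any $v_k$ in polynomial time. The line is *hard* if every efficient adversary, given $pp$, outputs $v_N$ with negligible probability.

*Witness encryption* encrypts a message to a circuit $\phi$. Decryption $\mathsf{Dec}(ct,w)$ recovers the message whenever $\phi(w)=1$. If $\phi$ is unsatisfiable, encryptions of equal-length messages are computationally indistinguishable.

Let $\mathsf{Lock}(k,u;y)$ be an encryption of $y$ to the condition "$\mathsf{Ver}(k,w)=1$ and $u\preceq w$". The lock is *live* if $u\preceq v_k$, and *dead* otherwise. The condition of a dead lock is unsatisfiable.

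**Assumption 1.** There are a constant $a\in(0,1)$, a perfectly correct indistinguishability obfuscator, and an injective pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ with the following property. For all large $\lambda$, circuits of size $2^{\lambda^a}$ have advantage at most $2^{-\lambda^a}$ against either primitive at security parameter $\lambda$.

Subexponentially secure one-way permutations give such a generator.

**Lemma 1 ([13, 15]).** *Under Assumption 1, witness encryption exists, and there is a hard verifiable line with $d,\ell\le(\log\kappa)^{O(1)}$.*

Appendix B repeats the known argument with the parameters we need.

### 2.2 Verifiable DP and threat model

Communication is by synchronous broadcast. A rushing adversary corrupts any fixed set of parties and may make them deviate arbitrarily. The verifier has no secrets and reads the public transcript. As in [1], soundness must hold even if all parties are corrupted, while privacy protects each honest party against everyone else.

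The *roster* $R$ is the public set of parties that have not been removed. Input holders remain reachable while they are on the roster. This differs from [1], where clients can leave after sharing their inputs. Some such change is needed, because additive shares are lost when a prover leaves; see also [23, Appendix B].

A *mechanism* is a randomized polynomial-time algorithm $M(R,X_R)$ with fixed output length. It is $(\epsilon,\delta)$-DP if it is so as a function of $X_R$, for every $R$. A protocol is *computationally $(\epsilon,\delta)$-DP* [19] if, for every efficient adversary and all inputs $X,X'$ differing at one honest party,
$$\Pr[\text{adversary outputs }1\mid X]\le e^\epsilon\Pr[\text{adversary outputs }1\mid X']+\delta+\mathsf{negl}(\kappa).$$

**Definition 2 ($L$-sample security).** In the ideal process, the parties give their inputs to a trusted party. The adversary may remove corrupted parties at any time. At most $L$ times, it may request a fresh sample $y\leftarrow M(R,X_R)$ for the current roster. It must finally select one requested pair $(R,y)$, which becomes the public output.

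A protocol is *$L$-sample secure* if every efficient adversary has an efficient ideal counterpart such that, for all inputs, the joint distributions of the adversary's view and the public output are computationally indistinguishable.

The ideal process has no abort option, and every roster contains all honest parties.

### 2.3 Evaluation with identifiable abort

We use an ideal functionality $\mathcal F_{\mathsf{IA}}$. Each party submits its input once, and a party that submits no valid input is removed. A call specifies a public randomized circuit. The functionality evaluates it on $X_R$ with fresh coins and shows the result to the adversary. The adversary then chooses one of two actions:

- **Deliver.** The result is published.
- **Abort.** The result is withheld, and a nonempty set of corrupted members of $R$ is publicly removed.

This is the standard notion of security with identifiable abort. Given one honest party, it can be realized under standard assumptions [17, 18]. Auditing when all parties are corrupted is studied in [24]. We treat $\mathcal F_{\mathsf{IA}}$ as ideal, as [1] does its triple generation.

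## 3 Depositing an Output under Aborts

### 3.1 The Deposit protocol

Figure 1 attempts to publish a live lock at position $k$. The parties do not know $v_k$, so they cannot tell which locks are live. Instead, they maintain a set of prefixes that is certain to contain a prefix of $v_k$.

> **Figure 1: Deposit$(k)$.**
>
> 1. Put the empty string in a queue, and set $\mathcal C:=\emptyset$.
> 2. While the queue is nonempty, remove its first string $u$.
>    - If $|u|=\ell$, return $(\mathsf{label},u)$ if $\mathsf{Ver}(k,u)=1$, and otherwise discard $u$.
>    - If $|u|<\ell$, call $\mathcal F_{\mathsf{IA}}$ on the circuit that samples $y\leftarrow M(R,X_R)$ and outputs $ct\leftarrow\mathsf{Lock}(k,u;y)$. On delivery, add $(u,R,ct)$ to $\mathcal C$. On abort, append $u0$ and $u1$ to the queue.
> 3. Return $(\mathsf{cover},\mathcal C)$.

Every call samples $M$ afresh on the current roster. Nothing secret has to survive an abort except the parties' own inputs.

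### 3.2 Security guarantees

**Lemma 2 (Deposit guarantee).** *Against any adversary, the following hold.*

1. ***Deposit**$(k)$ returns either the label $v_k$ or a cover containing exactly one live lock.*
2. *At most $\ell$ of its calls produce live locks, counting both delivered and aborted calls.*
3. *If $b$ calls are aborted, it makes at most $1+2b$ calls.*

The proof is in Appendix A.1. The bound in part 2 does not depend on the number of aborts.

## 4 Shared-Noise Mechanisms with Guaranteed Output

### 4.1 The Release compiler

> **Figure 2: Release$(M)$.** The common reference string is $pp$.
>
> 1. The parties submit their inputs to $\mathcal F_{\mathsf{IA}}$.
> 2. Run **Deposit**$(N)$. If it returns a label, output $\perp$. Otherwise call its cover $\mathcal C$, and set $(lo,hi,v):=(0,N,v_0)$.
> 3. While $hi-lo>1$, run **Deposit**$(k)$ for $k=\lfloor(lo+hi)/2\rfloor$.
>    - If it returns a label $w$, set $(lo,v):=(k,w)$.
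>    - If it returns a cover $\mathcal C'$, set $(hi,\mathcal C):=(k,\mathcal C')$.
> 4. Compute $w:=\mathsf{Succ}(lo,v)$. Find $(u,R,ct)\in\mathcal C$ with $u\preceq w$, and output $(R,\mathsf{Dec}(ct,w))$.

Apart from the calls to $\mathcal F_{\mathsf{IA}}$, every step is a deterministic function of the public transcript. The verifier repeats these steps and obtains the same output.

**Theorem 1 (Guaranteed output with few samples).** *Assume witness encryption and a hard verifiable line with parameters $d,\ell$, and let $L=(d+1)\ell$. In the $\mathcal F_{\mathsf{IA}}$-hybrid model with reference string $pp$, **Release**$(M)$ has the following properties against every efficient adversary, with any number of corruptions.*

1. ***Delivery.** It outputs a pair $(R,y)$, where $R$ contains every honest party, except with negligible probability.*
2. ***Soundness.** Let $\mathcal B$ be a set such that $\Pr[(R,X_R,M(R,X_R))\in\mathcal B]\le\beta$ for every $R$ and $X_R$. The probability of an output with $(R,X_R,y)\in\mathcal B$ is at most $L\beta$. Here $X_R$ denotes the submitted inputs.*
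3. ***Simulation.** The protocol is $L$-sample secure.*

*Under Assumption 1, one can take $L=(\log\kappa)^{O(1)}$, independently of $n$ and $M$.*

The adversary may still choose which of its samples is published, so the theorem is consistent with Cleve's impossibility result [7].

### 4.2 Verifiable DP with guaranteed output

Fix $0<\epsilon\le1$ and $0<\delta<1$, and set
$$\epsilon_0=\frac{\epsilon}{\sqrt{8L\ln(2/\delta)}},\qquad \delta_0=\frac{\delta}{2L}.$$

**Theorem 2 (Privacy of Release).** *Under the hypotheses of Theorem 1, if $M$ is $(\epsilon_0,\delta_0)$-DP, then **Release**$(M)$ is computationally $(\epsilon,\delta)$-DP. If $M$ is $(\epsilon/L,0)$-DP, then it is computationally $(\epsilon,0)$-DP.*

No linearity or divisibility of the noise is required. The theorem applies equally to histograms, private selection and private learning algorithms.

For counting, let $M$ add the noise of SN-VLM [1] with parameters $(\epsilon_0,\delta_0)$. By [1, Lemma 3 and Theorem 8], this mechanism is $(\epsilon_0,\delta_0)$-DP and has error $O(\epsilon_0^{-1}\ln(2/\beta))$ except with probability $\beta$.

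**Corollary 1 (Counting).** *Suppose Assumption 1 holds, and $1/\epsilon$ and $\ln(1/\delta)$ are polynomial in $\kappa$. In the model of Theorem 1, there is a computationally $(\epsilon,\delta)$-DP protocol that, for every $\gamma\in(0,1)$ and except with probability $\gamma+\mathsf{negl}(\kappa)$, outputs a roster $R$ containing all honest parties and a value $y$ with*
$$|y-Q(X_R)|=O\!\left(\epsilon^{-1}\sqrt{L\ln(2/\delta)}\,\ln(2L/\gamma)\right),\qquad L=(\log\kappa)^{O(1)}.$$

The proofs are in Appendices A.2 and A.3.

### 4.3 A lower bound for counting

We now allow a trusted, input-independent setup that gives each party a string $\omega_i$. These strings may be arbitrarily correlated. They can contain private coins, Beaver triples, obfuscated programs, and one-time pads for private channels.

The protocol has $T$ rounds and rosters $[n]=R_0\supseteq R_1\supseteq\dots\supseteq R_T$. The public transcript determines the type of each round $t$.

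- **Broadcast round.** The verifier tosses public coins. Each $P_i$ with $i\in R_{t-1}$ computes a message from the transcript, $x_i$ and $\omega_i$. The adversary sees all of this and chooses $R_t$. The transcript receives $R_t$, the coins and the messages from $R_t$.
- **Ideal round.** A trusted party evaluates a public randomized function of $(x_i,\omega_i)_{i\in R_{t-1}}$. The adversary sees the result and chooses $R_t$. The transcript receives $R_t$, and receives the result only if $R_t=R_{t-1}$.

A *withdrawing* adversary deviates only by removing corrupted parties. When measuring its time, one execution of any of the protocol's algorithms counts as one step.

A *snapshot protocol* computes from the transcript an output $(S,y)$, where $S\in\{R_1,\dots,R_T\}$ and $y\in\mathbb Z\cup\{\perp\}$. The value $\perp$ counts as infinite error. Restarting is a snapshot protocol. So is the protocol of Corollary 1, if the final roster is attached to $\perp$.

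**Theorem 3 (Error lower bound).** *There is a constant $c>0$ with the following property. Consider a $T$-round snapshot protocol for $n$ parties holding bits, an integer $\alpha\ge1$, and $2\le W\le\infty$. Suppose that:*

- *(a) for every input and every time-$W$ withdrawing adversary corrupting all parties, $|y-Q(X_S)|\le\alpha$ except with probability $10^{-4}(n+T)^{-2}$;*
- *(b) the output of every time-$W$ withdrawing adversary corrupting all but one party is $(1,1/100)$-DP in the remaining party's bit.*

*Then*
$$\alpha\ge c\,\min\left\{\left(\frac{n}{\ln(n+T)}\right)^{1/4},\ \left(\frac{\ln W}{\ln(n+T)}\right)^{1/2}\right\}.$$

The proof is in Appendix A.4. Take $n=\kappa$ and polynomially many rounds. Against unbounded adversaries, the error is at least $n^{1/4-o(1)}$. Against all efficient adversaries, it must tend to infinity, and Corollary 1 makes it polylogarithmic.

## 5 Performance Overview

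**Release** runs **Deposit** at most $d+1$ times, and every abort removes a party. By Lemma 2, it makes at most $d+1+2n$ calls to $\mathcal F_{\mathsf{IA}}$, and at most $d+1$ if nobody aborts. Each call evaluates $M$ once and produces one witness encryption.

Table 1 compares counting protocols in which all $n$ parties act as provers. It suppresses the dependence on $\epsilon$ and logarithmic factors in $1/\delta$, $1/\gamma$ and the number of samples.

**Table 1: Counting against all but one party.**

| Protocol | Delivery guaranteed | Samples revealed | Error |
|---|---|---|---|
| Duplicated noise [2, 3] | No | $1$ | $\sqrt n$ |
| Shared noise [1] | No | $1$ | $1$ |
| Shared noise with restarts | Yes | $n$ | $\sqrt n$ |
| **Release**, under Assumption 1 | Yes | $(\log\kappa)^{O(1)}$ | $(\log\kappa)^{O(1)}$ |
| Snapshot protocols as in Theorem 3, $W=\infty$ | Yes | – | $\Omega((n/\log(n+T))^{1/4})$ |

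## 6 Conclusion and Limitations

Under obfuscation assumptions, guaranteeing an output need not cost one evaluation per corrupted party. A polylogarithmic number suffices for every efficient mechanism, so shared noise keeps nearly all of its advantage under aborts.

This is a feasibility result. Obfuscation makes the protocol impractical, we have not implemented it, and restarting is better when there are few provers. Input holders must stay reachable, and both $pp$ and $\mathcal F_{\mathsf{IA}}$ are idealized. We do not know whether weaker assumptions suffice.

The lower bound covers snapshot protocols that remain accurate when all parties collude. It does not cover outputs that include an arbitrary subset of departed parties or weight them fractionally, as in [25]. We do not determine the optimal exponent for statistical security, or the optimal power of $\log\kappa$ for computational security.

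## A Formal Proofs

### A.1 Proof of Lemma 2

Until a label is returned, exactly one string in the queue or in $\mathcal C$ is a prefix of $v_k$. This holds initially, because the queue contains the empty string. Each step preserves it:

- Delivery moves a string from the queue to $\mathcal C$.
- An abort replaces $u$ by $u0$ and $u1$. Exactly one of them is a prefix of $v_k$ if $u$ was, and neither is otherwise.
- A discarded string has length $\ell$ and fails verification, so it is not a prefix of $v_k$.

A returned label passes verification and hence equals $v_k$. If the queue empties, the unique prefix lies in $\mathcal C$. This proves part 1.

Each string enters the queue at most once. A live call uses a prefix of $v_k$ of length less than $\ell$, and there are $\ell$ such prefixes. This proves part 2. Exactly $1+2b$ strings enter the queue, which proves part 3. ∎

### A.2 Proof of Theorem 1

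The loop in Figure 2 runs at most $d$ times, since initially $hi-lo<2^d$. By Lemma 2, the whole execution has at most $L=(d+1)\ell$ live calls and polynomially many calls in total.

**Delivery.** Suppose that **Deposit**$(N)$ returns a label with non-negligible probability. Given only $pp$ and hard-wired inputs, a circuit can emulate the adversary, the honest parties and $\mathcal F_{\mathsf{IA}}$. It then obtains $v_N$ with the same probability, contradicting hardness.

Otherwise, Lemma 2 shows that the loop maintains two invariants: $v=v_{lo}$, and $\mathcal C$ contains exactly one live lock at position $hi$. At termination $hi=lo+1$, so $w=v_{hi}$. Step 4 finds that lock and decrypts the sample inside it. Only corrupted parties are ever removed, so its roster contains all honest parties.

**Soundness.** Whether a call is live is determined by $pp$ and the preceding transcript, before its sample is drawn. Conditioned on the past, the sample of each live call lies in $\mathcal B$ with probability at most $\beta$. Every output other than $\perp$ is one of these at most $L$ samples. A union bound gives $L\beta$.

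**Simulation.** The simulator samples $pp$ and keeps the trapdoor. It runs the adversary, plays $\mathcal F_{\mathsf{IA}}$, and forwards submitted inputs and removals to the ideal process. At a call with parameters $(k,u)$, it computes $v_k$ and proceeds as follows.

- If $u\preceq v_k$, it requests a sample $y$ and presents $\mathsf{Lock}(k,u;y)$.
- Otherwise, it presents a lock containing the all-zero message of the same length.

It makes at most $L$ requests. If the simulated protocol opens a lock, the simulator selects the corresponding sample. If the simulated protocol outputs $\perp$, it selects the first sample. That sample exists because the first call has an empty prefix and is live.

Consider the intermediate experiment that is the real execution with every dead lock containing zeros. We pass to it by changing one call at a time. For a given call, fix all earlier randomness. If the lock is dead, its condition is unsatisfiable, and the rest of the experiment is efficiently computable from the ciphertext, the inputs and the trapdoor. In particular, no dead lock is ever decrypted. Security of witness encryption makes consecutive experiments indistinguishable, and there are polynomially many of them.

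The output $\perp$ has negligible probability in the real execution, and hence in the intermediate experiment. Outside this event, the intermediate experiment and the ideal execution coincide. This proves $L$-sample security.

The final claim follows from Lemma 1. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

In the ideal process, the adversary's view and the public output are a post-processing of at most $L$ adaptively chosen runs of $M$. Each run is $(\epsilon_0,\delta_0)$-DP in any honest input.

Advanced composition [26, Theorem 3.20] states that such a sequence is
$$\Big(\epsilon_0\sqrt{2L\ln(1/\delta')}+L\epsilon_0(e^{\epsilon_0}-1),\ L\delta_0+\delta'\Big)\text{-DP}$$
for every $\delta'>0$. Take $\delta'=\delta/2$. The first summand equals $\epsilon/2$. Since $\epsilon_0\le1$, the second is at most
$$2L\epsilon_0^2=\frac{\epsilon^2}{4\ln(2/\delta)}\le\frac\epsilon2 .$$
The ideal view is therefore $(\epsilon,\delta)$-DP. In the pure case, basic composition gives $(\epsilon,0)$-DP. Part 3 of Theorem 1 transfers both statements to the real protocol with a negligible additive loss.

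For Corollary 1, apply parts 1 and 2 of Theorem 1 with $\beta=\gamma/L$. Let $\mathcal B$ be the event that the error exceeds the SN-VLM bound for this $\beta$. ∎

### A.4 Proof of Theorem 3

We first record a chain rule in which the expectation is taken under the second argument of each divergence. Logarithms are natural.

**Lemma 3.** *Let $\mathbb P$ and $\mathbb P'$ be laws of a finite sequence of discrete variables. Let $q_b$ and $q'_b$ be the conditional laws of its $b$-th term given the past, with $q'_b\ll q_b$. Then*
$$\mathrm{TV}(\mathbb P,\mathbb P')^2\le4\,\mathbb E_{\mathbb P}\sum_b\mathrm{KL}(q'_b\,\|\,q_b).$$

*Proof.* Let $\psi(\lambda)=\lambda/(1+\lambda)$. For $\lambda,r\ge0$,
$$\psi(\lambda r)=\psi(\lambda)+\frac{\lambda(r-1)}{(1+\lambda)^2}-\frac{\lambda^2(r-1)^2}{(1+\lambda)^2(1+\lambda r)}.\tag{1}$$
The last fraction is at most $(r-1)^2/(1+r)\le2(\sqrt r-1)^2$.

Apply (1) with $\lambda$ the likelihood ratio of the past and $r=q'_b/q_b$. Under $q_b$, we have $\mathbb Er=1$ and $\mathbb E(\sqrt r-1)^2\le\mathrm{KL}(q'_b\|q_b)$. Summing over $b$, the final likelihood ratio $Z$ satisfies
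$$\tfrac12-\mathbb E\psi(Z)\le2\,\mathbb E\sum_b\mathrm{KL}(q'_b\|q_b).$$
By (1) with $\lambda=1$, the left side equals $\frac14\mathbb E[(Z-1)^2/(1+Z)]$. Finally, Cauchy–Schwarz gives $4\,\mathrm{TV}^2=(\mathbb E|Z-1|)^2\le2\,\mathbb E[(Z-1)^2/(1+Z)]$. ∎

**Parameters.** For a sufficiently small constant $c_0$, put
$$K=\left\lfloor c_0\min\left\{\sqrt{\frac n{\ln(n+T)}},\frac{\ln W}{\ln(n+T)}\right\}\right\rfloor .$$
Since $\alpha\ge1$, it suffices to refute $\alpha\le\sqrt K/100$. Assume this inequality. Then $10^4\le K\le n$ and $\alpha\le n$. Set
$$J=100(T+K),\qquad B=(T+K)J,\qquad \Lambda=\ln\big(1+B(2n+2)\big)=O(\ln(n+T)).$$
Choose a power of two $p$ with $1600K\Lambda\le pn<3200K\Lambda$. For small $c_0$, we have $Kp\le1/100$. A *batch* is a random subset of $[n]$ containing each party independently with probability $p$.

**A withdrawal strategy.** Call the data shown to the adversary in a round its *proposal*. A *position* $(\sigma,z,R)$ consists of the transcript $\sigma$ of the completed rounds, the current proposal $z$, and a tentative roster $R$ for this round. Let $\bar\sigma$ be the transcript obtained by closing the round with roster $R$. We define two procedures recursively.

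> $\mathsf{Probe}_j(\bar\sigma)$, where $\bar\sigma$ ends with roster $R$. Draw a batch $A$. If $\bar\sigma$ has $T$ rounds, return the protocol's output. Otherwise draw the next proposal $z'$, and return the output of $\mathsf{Run}_j(\bar\sigma,z',R\setminus A)$.
>
> $\mathsf{Run}_j(\sigma,z,R)$.
> 1. If $j\ge1$, simulate $\mathsf{Probe}_{j-1}(\bar\sigma)$ independently up to $J$ times. Stop at the first *hit*, meaning an output $(S,y)$ with $S=R$.
> 2. If there was a hit, draw a fresh batch $D$ and continue as $\mathsf{Run}_{j-1}(\sigma,z,R\setminus D)$.
> 3. Otherwise close the round. If it was round $T$, return the protocol's output. If not, obtain the next proposal $z'$ and continue as $\mathsf{Run}_j(\bar\sigma,z',R)$.

The *main execution* starts with $\mathsf{Run}_K$ in round 1, with roster $[n]$. It visits at most $T+K$ positions, so it has at most $B$ slots for probes. Unless stated otherwise, probes and hits refer to the main execution and not to nested simulations.

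The recursion has depth $K$. It takes time $(n+T)^{O(K)}$, as do all the adversaries below, and this is at most $W$ for small $c_0$.

Call a hit *bad* if its error exceeds $\alpha$. Let $\xi_h=y-Q(X_S)$ be the error of the $h$-th hit, and set $\xi_h=0$ if that hit is bad or does not occur. Fix the input $X$, and let $\mathbb P$ be the law of the main execution.

**Step 1: There are $K$ hits with probability at least $0.99$.** Suppose there are fewer, and the main execution outputs $(S,y)$. Let $t$ be the last round with $R_t=S$. When round $t$ was closed, the level $j$ was positive and all $J$ probes missed.

We cannot have $t=T$, since every such probe would then return $(S,y)$ and hit. Thus $R_{t+1}\ne R_t$, so the first position of round $t+1$ had a hit. Writing $\sigma_t$ for the transcript after round $t$, the execution then continued as $\mathsf{Run}_{j-1}(\sigma_t,z',R_t\setminus D)$, with fresh $z'$ and $D$.

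Now fix any position with $j\ge1$, condition on the past, and let $\rho$ be the hit probability of one probe there. The event just described requires $J$ misses, followed by a continuation that outputs $S=R$. If we drop the additional requirement of a hit at the next position, that continuation is distributed exactly as a probe. The event therefore has probability at most $(1-\rho)^J\rho\le1/J$. A union bound over positions gives $(T+K)/J=0.01$.

**Step 2: No hit is bad, with probability at least $0.99$.** Fix a slot. An adversary corrupting all parties can follow the main execution until that slot, and then carry out the probe as the real execution. By (a), that probe is inaccurate with probability at most $10^{-4}(n+T)^{-2}$. There are $B\le100(n+T)^2$ slots.

**Step 3: The errors can be centered.** Fix a party $i$ and $2\le h\le K$. If hit $h-1$ occurs at $(\sigma,z,R)$, draw a fresh batch $D'$ and independently simulate
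$$\mathsf{Run}_{K-h+1}\big(\sigma,z,R\setminus(D'\cup\{i\})\big).$$
Let $\zeta_h$ be the error of its first hit. Set $\zeta_h=0$ if that hit is bad or absent, or if hit $h-1$ did not occur.

Condition on the setup and on the main execution through hit $h-1$, before its batch $D$ is drawn. Let $g(D)$ be the conditional mean of $\xi_h$ given $D$, so that $|g|\le\alpha$. The conditional means of $\xi_h$ and $\zeta_h$ are
$$\mu_h=\mathbb E\,g(D),\qquad \mu_h^i=\mathbb E[g(D)\mid i\in D].$$
Both are zero if hit $h-1$ does not occur.

The functions $(\mathbf 1[i\in D]-p)/\sqrt{p(1-p)}$ are orthonormal. The coefficient of $g$ on the $i$-th is $\sqrt{p/(1-p)}\,(\mu_h^i-\mu_h)$. Bessel's inequality gives
$$\frac1n\sum_i(\mu_h^i-\mu_h)^2\le\frac{\alpha^2}{pn}.$$

The variables $\xi_h-\mu_h$ are martingale differences with variance at most $\alpha^2$. Given the setup and the main execution, the variables $\zeta_h-\mu_h^i$ are independent and centered, with variance at most $\alpha^2$. Hence, for uniformly random $i$, the average $\Delta=\frac1{K-1}\sum_{h=2}^K(\xi_h-\zeta_h)$ satisfies
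$$\mathbb E|\Delta|\le\frac{2\alpha}{\sqrt{K-1}}+\frac{\alpha}{\sqrt{pn}}\le0.025 .$$
By Markov's inequality, $\Pr[|\Delta|\ge1/2]\le0.05$.

Let $\mathcal E_i$ be the event that there are $K$ hits, none is bad, no batch $D$ of the main execution contains $i$, and $|\Delta|<1/2$. By Steps 1–3 and $Kp\le0.01$,
$$\frac1n\sum_i\mathbb P(\mathcal E_i)\ge0.92 .$$

**Step 4: Probes can avoid one party.** Let $\mathbb P^i$ be the process in which every probe of the main execution uses $A\cup\{i\}$ in place of $A$. Nothing else changes.

Fix the setup. Record the proposals and batches $D$ of the main execution, and the outcome $o_b$ of each slot. An outcome is "miss", "bad", or an integer in $[-\alpha,\alpha]$, and unused slots count as misses. Given the preceding record, the two processes differ only in the law of $o_b$. That law is some $q_b$ under $\mathbb P$, and is $q_b^i=q_b(\cdot\mid i\in A)$ under $\mathbb P^i$.

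The indicators $\mathbf 1[i\in A]$ are independent. Conditionally on the preceding record, this gives
$$p\sum_i\mathrm{KL}(q_b^i\|q_b)\le\sum_iI(\mathbf 1[i\in A];o_b)\le I(A;o_b)\le H(q_b).$$
At most $K$ slots have an outcome other than "miss". The sequence of outcomes therefore takes at most $(1+B(2\alpha+2))^K$ values. Since conditioning reduces entropy,
$$\mathbb E_{\mathbb P}\sum_bH(q_b)\le H(o_1,\dots,o_B)\le K\Lambda .$$
By Lemma 3 and Jensen's inequality, the total variation distance between the two records, averaged over $i$, is at most
$$2\sqrt{K\Lambda/(pn)}\le0.05 .$$
Given the record, the $\zeta_h$ have the same law in both processes. Averaging over the setup gives $\frac1n\sum_i\mathbb P^i(\mathcal E_i)\ge0.87$.

**Step 5: The attack.** An adversary corrupting everyone except $P_i$ can run $\mathbb P^i$, unless some batch $D$ of the main execution contains $i$. In that case it gives up.

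Indeed, it sees every real proposal. In each probe, $P_i$ is absent from the next round on. Its message in that round is erased, and an ideal result depending on it is withheld. The probe can therefore be simulated without $x_i$ or $\omega_i$. The same holds for the simulations defining $\zeta_h$. Their hits have rosters excluding $i$, so their errors are also computable.

For the $h$-th hit $(S,y)$, the adversary computes $u_h=y-Q(X_{S\setminus\{i\}})$. On $\mathcal E_i$, we have $i\in S$ and $u_h=\xi_h+x_i$. Thus
$$\frac1{K-1}\sum_{h=2}^K(u_h-\zeta_h)=x_i+\Delta ,$$
and rounding recovers $x_i$.

This succeeds with probability at least $0.87$ on average over $i$, for every $X$. For uniformly random $X$, some fixed $i$ is therefore attacked with probability at least $0.87$. Condition (b) limits this probability to $(e+0.01)/(1+e)<0.74$, a contradiction. ∎

## B Verifiable lines from obfuscation

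This appendix proves Lemma 1. The constructions and hybrid arguments are those of [13, 15].

**Witness encryption.** To encrypt $y$ to $\phi$, obfuscate the circuit that outputs $y$ if $\phi(w)=1$ and $\perp$ otherwise, using security parameter $\kappa$. If $\phi$ is unsatisfiable, this circuit computes the same function for every $y$. Obfuscation security gives the claim.

**The line.** Set $d=\lceil(\log_2\kappa)^{2/a}\rceil$ and $\ell=\lceil(2d)^{1/a}\rceil$. Let $F_s:\{0,1\}^d\to\{0,1\}^\ell$ be the tree pseudorandom function built from $G$ with $\ell$-bit seeds. This function is puncturable [27]: a key punctured at $j$ evaluates it everywhere else, while $F_s(j)$ remains pseudorandom. The distinguishing advantage is $O(d)2^{-\ell^a}$ for the adversaries considered here.

Put $v_k=F_s(k)$, and let $s$ be the trapdoor. For a set $I$ of indices, define
$$C_I(k,v)=\begin{cases}\perp&\text{if }k\in I\text{ or }v\ne F_s(k),\\ F_s(k+1)&\text{otherwise, if }k<N,\\ \mathsf{accept}&\text{otherwise.}\end{cases}$$
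Publish $v_0$ and an obfuscation of $C_\emptyset$ at security parameter $\ell$. All circuits in this proof are padded to the same size. The obfuscation provides $\mathsf{Succ}$, and $\mathsf{Ver}$ checks that its output is not $\perp$.

**Hardness.** We track the probability that an efficient adversary outputs $F_s(N)$.

First hard-wire a uniform $z\in\{0,1\}^{2d}$ and reject whenever $G(k)=z$. Except with probability $2^{-d}$, this does not change the function. Next replace $z$ by $G(u)$ for uniform $u\in\{0,1\}^d$, at cost $2^{-d^a}$. By injectivity, the circuit is now equivalent to $C_{\{u\}}$. We discard the case $u=N$, which has probability $2^{-d}$.

For $j=u+1,\dots,N$ in turn, start from $C_{[u,j-1]}$. This circuit never outputs $F_s(j)$. Make the following changes.

1. Replace it by an equivalent circuit that holds the key punctured at $j$ and tests $G(v)=z_j$ at index $j$, where $z_j=G(F_s(j))$.
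2. Replace $z_j$ by $G(r)$ for a uniform $\ell$-bit string $r$.
3. Replace $z_j$ by a uniform $2\ell$-bit string.

Except with probability $2^{-\ell}$, the resulting circuit is equivalent to $C_{[u,j]}$.

For $j<N$, the reductions can compute both $v_0$ and the winning value $F_s(N)$ from the punctured key. For $j=N$, write the winning condition as $G(v)=z_N$. After the third change, this condition has a solution with probability at most $2^{-\ell}$.

All reductions have size polynomial in $\kappa$, which is below $2^{d^a}$ and $2^{\ell^a}$ for large $\kappa$. The adversary's success probability is therefore at most
$$O(2^{-d})+2^{-d^a}+2^d\cdot O(d)\,2^{-\ell^a}.$$
This is negligible, because $d^a\ge(\log_2\kappa)^2$ and $\ell^a\ge2d$. ∎
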